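# Finite-State Regret Under Partial Monitoring

Claude

*Autonomous unpublished manuscript*

A player of a repeated game sees only a signal determined by his action and the outcome. We ask when he can do as well as every finite automaton that plays the same game and reacts to its own signals. The linear conditions that govern Hannan consistency do not answer this question. We introduce a one-sided condition, safe observability, under which the per-round regret against $K$ states after $n$ rounds is $O(\ln K/\ln n)$. In general this order cannot be improved in either parameter. Trivial games aside, the condition characterizes the games that stay learnable when any side feedback is added. The classical dynamic pricing game is not learnable even without side feedback.

*Key words:* repeated games; imperfect monitoring; finite automata; universal prediction

## 1. A motivating example

A seller posts a price $i\in\{1,\dots,N\}$ to a customer with valuation $y\in\{1,\dots,N\}$, and learns only whether $i\le y$. Cesa-Bianchi, Lugosi, and Stoltz [2] charge him

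$$\ell(i,y)=\frac{y-i}{N}\,\mathbb 1_{i\le y}+c\,\mathbb 1_{i>y},\qquad 0<c\le1. \tag{1}$$

A seller who values both his revenue and the customer's surplus has instead the loss

$$\ell(i,y)=1-\frac{i+\alpha(y-i)}{N}\,\mathbb 1_{i\le y},\qquad 0<\alpha<1. \tag{2}$$

By [2], both sellers can match the best constant price at rate $n^{-1/3}$.

Suppose they want to match the best of several pricing *rules*, such as "raise the price after two sales and lower it after a refusal." A rule has a state, driven by the answers to its own prices. A seller who deviates from the rule may lose track of that state.

The two problems now separate. Under (2), the average regret against rules with $K$ states in total is $O(\ln K/\ln n)$. Under (1), for $N\ge4$, a fixed finite family of rules forces linear regret.

The reason is an asymmetry. To measure the surplus that a rule leaves, the seller must try a higher price. A sale tells him what the rule would have seen, and a refusal does not. Experiments therefore preserve the rules that leave a large surplus, which helps under (2) and not under (1). We now turn this observation into a condition on general games.

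## 2. Main definitions

A game has actions $1,\dots,N$, outcomes $1,\dots,M$, losses $\ell(i,y)\in[0,1]$, and signals $h(i,y)$, which we number by $1,\dots,M$. The outcomes $y_1,y_2,\dots$ are arbitrary but fixed in advance. In round $t$ the forecaster draws an action $I_t$ and sees only $h(I_t,y_t)$. We write $\ell_i=\ell(i,\cdot)$, and $\ell(i,\mu)=\sum_y\ell(i,y)\mu(y)$ for a signed measure $\mu$. An action is *dominant* if it is optimal for every outcome.

A *machine* has a set $Q$ of $K$ states. In state $q$ it plays an action $i(q)$, receives $s=h(i(q),y_t)$, and moves to a state $\psi(q,s)$. If $L_n(q)$ is its cumulative loss from the initial state $q$, the regret is

$$R_n=\sum_{t=1}^n\ell(I_t,y_t)-\min_{q\in Q}L_n(q).$$

A finite family of machines is itself a machine, by disjoint union.

A game is *learnable* if one forecaster achieves $\limsup R_n/n\le0$ almost surely, for every machine and every outcome sequence. It is *hopeless* if there are a machine, a random outcome sequence, and $c'>0$ such that $\liminf\mathbb ER_n/n\ge c'$ for all forecasters. By Fatou's lemma, a hopeless game is not learnable.

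An *extension* of a game is its product with a finite game that has feedback $h'$ and no losses. The action $(i,i')$ against the outcome $(y,y')$ costs $\ell(i,y)$ and shows $(h(i,y),h'(i',y'))$. For instance, forecaster and machine might each consult one of several advisers per round, as in prediction with limited advice [9]. Every game is an extension of itself.

The *cells* of an action $j$ are the nonempty sets $\{y:h(j,y)=s\}$. A cell of any action is *safe for $i$* if it lies inside a cell of $i$. We write $j\succeq i$ if all cells of $j$ are safe for $i$. Define

$$\mathcal C_i=\operatorname{cone}\{\mathbb 1_V: V\text{ is safe for }i\},\qquad \mathcal F_i=\operatorname{span}\{\mathbb 1_V:V\text{ is a cell of some }j\succeq i\}.$$

An action $i$ is *essential* if it minimizes $\ell(j,\nu_i)$ over $j\succeq i$, for some distribution $\nu_i$ with full support.

**Definition 2.1.** A game is *safely observable* if there is $g\in\mathbb R^M$ such that

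$$g-\ell_i\in\mathcal C_i\quad\text{for every essential action } i.$$

It is *freely observable* if the same holds with $\mathcal F_i$ in place of $\mathcal C_i$.

Both properties can be checked by linear programming. The second implies the first, as one sees by adding a large constant to $g$.

For constant comparators, Piccolboni and Schindelhauer [8] determined when sublinear regret is possible. The gap theorem of [2] states that the rate $n^{-1/3}$ is then attainable, and the rates were classified in [1, 5]. Finite-state comparators were studied under full information by Feder, Merhav, and Gutman [3], and under noise by Weissman, Merhav, and Somekh-Baruch [10].

The closest work is that of Feige, Koren, and Tennenholtz [4], who introduced the present benchmark for bandit feedback. They proved an upper bound $O(\sqrt K\ln\ln n/\ln^{1/4}n)$ and a lower bound $\Omega(1/\ln^{3/2}n)$ on the average regret. Their player sees the loss of the machine he follows. Our concern is the general case, in which measuring that loss can destroy the state.

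Section 3 proves the upper bound, §4 the characterization, and §5 the optimality of the rate. Section 6 gives an impossibility theorem that uses no extension.

**Example 2.1 (Bandits).** If $h=\ell$, the game is freely observable with $g=0$.

**Example 2.2 (Distinguishing actions).** The hypothesis of [2, Corollary 4.1] says that every singleton is a cell. Each $\mathcal C_i$ is then the nonnegative orthant, so the game is safely observable for every loss. This covers apple tasting and label-efficient prediction.

**Example 2.3 (Posted prices).** Take the feedback of §1 with any loss. Every cell is safe for price 1. A price $i\ge2$ is essential, and its safe cells are $\{y\ge j\}$ for $j\ge i$ and $\{y<j\}$ for $2\le j\le i$. Up to constants, $\mathcal C_i$ thus consists of the functions $f$ for which $f(j)-f(j-1)$ is nonnegative when $j>i$ and nonpositive when $j<i$. Choosing the increments of $g$ one at a time, we find that safe observability means

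$$\ell(a,j)-\ell(a,j-1)\le\ell(b,j)-\ell(b,j-1)\qquad(1<a<j<b\le N). \tag{3}$$

The loss (2) satisfies (3). The loss (1) violates it when $N\ge4$.

## 3. A general upper bound on the regret

**Theorem 3.1.** *For a safely observable game there is a constant $C$ with the following property. For every extension, every machine with $K\ge2$ states, and every $n\ge2$, some forecaster satisfies, on all outcome sequences,*

$$\mathbb ER_n\le C\,n\,\frac{\ln K}{\ln n}.$$

*With probability at least $1-\delta$, $R_n$ exceeds this bound by at most $n^{3/4}\sqrt{\ln(1/\delta)}$.*

The forecaster cannot keep a weight for each initial state, because he cannot track them all. Instead he keeps one state and tests it on longer and longer time scales. The probability that this state survives then evolves like a multiplicative weight. The use of a random time scale, and of the fact that a bounded sequence varies little at most scales, comes from [4].

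**Proof.** Lemma A.1 gives, for each action $i$, a mixture $x_i$ of essential actions $j\succeq i$ whose loss vector satisfies $\bar\ell_i\le\ell_i$. Since $\mathcal C_j\subseteq\mathcal C_i$ for these $j$, we have $g-\bar\ell_i\in\mathcal C_i$. Adding a constant, assume $g\ge1$. Write

$$g-\bar\ell_i=\sum_{j=1}^N\ \sum_{V}k(i,j,V)\,\mathbb 1_V,\qquad 0\le k(i,j,V)\le k^*,$$

where $k^*\ge1$ and $V$ ranges over the cells of $j$ that are safe for $i$. Define the *reward*

$$f_t(q)=\frac{g(y_t)-\bar\ell_{i(q)}(y_t)}{Nk^*}\in[0,1].$$

The forecaster uses three kinds of moves.

- To *follow* $q$, he draws an action from $x_{i(q)}$. He learns the successor of $q$ and is credited with $f_t(q)$, which he need not observe.
- To *probe* $q$, he draws $j$ uniformly. If the observed cell $V$ is safe for $i(q)$, he declares success with probability $k(i(q),j,V)/k^*$. Success has overall probability $f_t(q)$ and reveals the successor of $q$. The credit is zero.
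- To *idle*, he plays any action. The credit is zero.

In an extension, following or probing $q$ also copies the side action of $q$.

The forecaster's expected loss in round $t$ is at most $g(y_t)$ minus $Nk^*$ times his expected credit. The machine's loss in state $q$ is at least $g(y_t)-Nk^*f_t(q)$. It therefore suffices to compare credits with rewards, and from now on we allow arbitrary rewards $f_t:Q\to[0,1]$ and arbitrary successor maps.

Say that a strategy for $w$ rounds has *gap* $\Delta$ if, for all rewards and successor maps, no trajectory of states has average reward more than $\Delta$ above the strategy's expected average credit. Below, $C_0,C_1,\dots$ are absolute constants.

**Lemma 3.1.** *If a strategy for $w$ rounds has gap $\Delta\in(0,1]$, then some strategy for $9^mw$ rounds has gap $15\Delta/16$, where $m=\lceil C_0\ln K/\Delta\rceil$.*

**Proof.** Call the given strategy the *base strategy*, and cut time into $T=9^m$ *blocks* of $w$ rounds. Let $b_t$ be the expected average credit of a fresh run of the base strategy on block $t$.

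The *deficit* of a play on block $t$ is $b_t+\Delta$ minus its average credit. Every deficit is at most 2. The base strategy has expected deficit $\Delta$, and following a trajectory through a block has nonnegative deficit.

Fix a reference trajectory, with average deficit $D$. Redefine the last successor map to send every state to the reference's initial state, which changes no credit. Then extend everything periodically, and let $\langle\cdot\rangle$ denote the average over $t$ modulo $T$.

The routine $A_j$ of Figure 1 occupies $3^j$ blocks and returns a state for the following round.

> **Parameters:** the base strategy, its gap $\Delta$, and $\lambda=1/16$.
>
> **Routine $A_0$.** Run the base strategy and return a uniformly random state.
>
> **Routine $A_{j+1}$.**
>
> (1) *First third.* Run the base strategy on each block, but interrupt it at one uniformly random round. If it is about to follow a state, probe that state and let $X$ indicate success. Otherwise idle and set $X=0$. Idle for the rest of that block.
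>
> (2) *Second third.* Run $A_j$ and decide whether to keep its output. If this copy does not hold in its own step (3), or if $j=0$, keep with probability $1/2$. If it holds, choose at the start of its hold:
> - with probability $1/2-\lambda(X+\Delta)$, keep;
> - with probability $\lambda$, probe instead of following in one uniformly random round of the hold, and keep exactly when the probe succeeds;
> - otherwise, do not keep.
>
> After a failed probe, idle to the end of the block and run the base strategy on the rest of this third.
>
> (3) *Last third.* If the output was kept, *hold*: follow it and its successors, and return the final successor. Otherwise run a fresh $A_j$ and return its output.

**Figure 1.** The routines of Lemma 3.1.

*Step 1: the survival recursion.* Say that $A_0$ is *on track* if it returns the reference's state. Say that $A_{j+1}$ is on track if the copy of $A_j$ whose output it uses is on track. For $j\ge1$, consider $A_j$ run on its own and ending with block $t$, and define:

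- $z_j(t)$, the probability that it holds;
- $p_j(t)$, the probability that it is on track and holds;
- $p'_j(t)$, the probability that it is on track and does not hold;
- $e_j(t)$, the expected average deficit of its hold, counted as zero if there is none;
- $d_j(t)$, the reference's average deficit on its last third;
- $\xi_j(t)$, the mean of $b$ on its last third minus the mean of $b$ on the $3^j$ blocks preceding the routine.

Thus $e_j,d_j\in[0,2]$, $\langle d_j\rangle=D$, $|\xi_j|\le1$, and $z_j\ge3/8$. Put $\zeta_j=z_j\xi_j-e_j$ and $\zeta_0=0$.

The bit $X$ is independent of the second copy's own randomization, and its mean is the mean of $b$ on the first third. Hence a hold along a trajectory of average deficit $e$ leads to keeping with probability $1/2+\lambda(\xi_j-e)$. With $t'=t+3^j$, this gives

$$\begin{aligned}
z_{j+1}(t')&=\tfrac12+\lambda\zeta_j(t),\\
2p_{j+1}(t')&=p_j(t)\big(1+2\lambda(\xi_j(t)-d_j(t))\big)+p_j'(t),\\
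2p'_{j+1}(t')&=\big(1-2\lambda\zeta_j(t)\big)\big(p_j(t')+p'_j(t')\big).
\end{aligned}\tag{4}$$

Initially $z_1=1/2$ and $p_1=p'_1=1/(2K)$.

*Step 2: holds have small deficit.* Let $\Psi_j=\frac12\langle\ln(2p_j)+\ln(2p'_j)\rangle$. Then $\Psi_1=-\ln K$, and $\Psi_j\le0$ because $p_j+p'_j\le1$.

Apply $\ln(u+v)\ge\frac12\ln(2u)+\frac12\ln(2v)$ to the last two lines of (4). Then use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. We get

$$\begin{aligned}
\Psi_{j+1}-\Psi_j&\ge\tfrac14\big\langle\ln(1+2\lambda(\xi_j-d_j))\big\rangle+\tfrac12\big\langle\ln(1-2\lambda\zeta_j)\big\rangle\\
&\ge\lambda\big\langle e_j-\tfrac12d_j-(z_j-\tfrac12)\xi_j\big\rangle-\lambda^2\big\langle(\xi_j-d_j)^2+2\zeta_j^2\big\rangle .
\end{aligned}$$

By the first line of (4), $\langle(z_j-\frac12)\xi_j\rangle\le\frac\lambda2\langle\zeta_{j-1}^2+\xi_j^2\rangle$. Also $(\xi_j-d_j)^2\le2\xi_j^2+4d_j$ and $\zeta_j^2\le2\xi_j^2+4e_j$. Set $E=\sum_{j=1}^m\langle e_j\rangle$ and $\Xi=\sum_{j=1}^m\langle\xi_j^2\rangle$. Summing over $j$ yields

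$$\ln K\ge\lambda\big(E-\tfrac12mD\big)-\lambda^2\big(10E+4mD+8\,\Xi\big).$$

Lemma A.2 bounds $\Xi$ by an absolute constant. As $\lambda=1/16$, we conclude that

$$E\le2mD+C_1\ln K. \tag{5}$$

*Step 3: the deficit of a whole routine.* At every position, the expected average deficit of $A_j$ is nonnegative, since interrupting a block only lowers its credit. Let $U_j$ be its mean over positions, so that $U_0=\Delta$. Averaged over positions, the three thirds of $A_{j+1}$ have expected average deficits at most

$$\Delta+\frac{2}{3^j},\qquad U_j+\lambda\Big(\frac\Delta3+\frac2{3^j}\Big),\qquad \langle e_{j+1}\rangle+\frac58U_j .$$

Therefore $U_{j+1}\le\frac{13}{24}U_j+\frac{49}{144}\Delta+\frac13\langle e_{j+1}\rangle+3^{-j}$. Summing over $0\le j<m$ and using (5),

$$\frac1m\sum_{j=1}^mU_j\le\frac34\Delta+\frac{E+5}m\le\frac34\Delta+2D+\frac{C_2\ln K}m .$$

*Step 4: the new strategy.* With probability $1/2$, run the base strategy on every block. Otherwise draw $j$ uniformly from $\{1,\dots,m\}$, tile the $T$ blocks cyclically by intervals of length $3^j$ with a uniform offset, and run $A_j$ on each interval. If an interval wraps around, idle there instead. This adds at most $2\cdot3^{-m}$ to the average deficit.

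The expected average deficit is then at most $\frac78\Delta+D+C_3\ln K/m$. Subtracting the reference's deficit $D$ and taking $C_0=16C_3$ proves the lemma. □

Start from $w_0=1$ and $\Delta_0=1$. Iterating Lemma 3.1 gives strategies with gaps $\Delta_k=(15/16)^k$ and horizons satisfying $\ln w_k\le C_4\ln K/\Delta_k$.

Take the largest $k$ with $w_k\le\sqrt n$. Then $\frac12\ln n<C_4\ln K/\Delta_{k+1}$, so $\Delta_k\le3C_4\ln K/\ln n$. Run independent copies of this strategy on consecutive intervals, and idle on the remainder. This gives $\mathbb ER_n\le Nk^*(n\Delta_k+\sqrt n)$.

The forecaster's losses on the intervals are independent, and each interval has length at most $\sqrt n$. Hoeffding's inequality gives the second assertion. □

**Corollary 3.1.** *Every extension of a safely observable game is learnable. One forecaster achieves $R_n/n\le O(\ln\ln n/\ln n)$ almost surely, for each machine and each outcome sequence.*

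**Proof.** Enumerate the machines. During rounds $2^r,\dots,2^{r+1}-1$, use the forecaster above for the longest initial segment of the list with at most $r$ states in total. Each machine is included for all large $r$. The gap bound holds on every interval and from every starting state, so $\mathbb ER_n\le O(n\ln\ln n/\ln n)$. Hoeffding's inequality with $\delta=n^{-2}$ and the Borel–Cantelli lemma finish the proof. □

## 4. Necessity of safe observability

**Theorem 4.1.** *Consider a game with no dominant action.*

*(a) If it is not safely observable, some extension is hopeless.*

*(b) If it is not freely observable, there are an extension and a machine for which every forecaster has worst-case expected regret $\Omega(n/\ln n)$.*

**Proof.** We begin with (a). Let $\mathcal I$ be the set of essential actions. The vector $(\ell_i)_{i\in\mathcal I}$ lies outside the polyhedral cone $\{(g-f_i)_i:g\in\mathbb R^M,\ f_i\in\mathcal C_i\}$. Farkas' lemma gives signed measures $\mu_i$ with

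$$\sum_{i\in\mathcal I}\mu_i=0,\qquad \mu_i(V)\le0\ \text{ if $V$ is safe for }i,\qquad \gamma:=-\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ell(i,\mu_i)>0. \tag{6}$$

The total masses of the $\mu_i$ are nonpositive and sum to zero, so they all vanish.

Let $u$ be the uniform distribution on outcomes. Choose $\eta>0$ with $\nu_i\ge2\eta u$ for all $i\in\mathcal I$, and put $\nu_i'=(\nu_i-\eta u)/(1-\eta)$. Take $B$ and $\omega_\pm$ from Lemma A.3, with $A=4M/\eta$. A small $\varepsilon>0$ and a large multiple $J>M$ of $|\mathcal I|$ are chosen below.

*The construction.* The side game offers $J$ envelopes in each round, of which one may be opened. The opponent keeps a hidden label $Z\in\{1,\dots,J\}$, initially uniform, and plays in cycles of $B+2$ rounds.

For each cycle he first draws recommendations $i_1,\dots,i_J\in\mathcal I$. With probability $1-\eta$ the cycle is *ordinary*, and all recommendations equal one uniformly drawn action. Otherwise it is *special*, and the list is uniform among those containing every essential action equally often. The rounds are as follows.

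1. *Briefing.* The outcome is 1. For a uniform permutation $\sigma$ of the labels, envelope $q$ contains $(\sigma(q),i_{\sigma(q)})$. The hidden label becomes $\sigma(Z)$.
2. *Test.* The outcome $Y$ has law $\nu'_{i_Z}$ in an ordinary cycle and $u+\varepsilon\mu_{i_Z}$ in a special one. A uniform permutation $\tau$ and a uniform key $\kappa\in\{+,-\}$ are drawn. Envelope $q$ contains a table of $M$ pairs (label, key) with distinct labels. The table is uniform subject to entry number $h(i_q,Y)$ being $(\tau(q),\kappa)$. The hidden label becomes $\tau(Z)$.
3. *Bonus.* There are $B$ independent outcomes of law $\omega_\kappa$. The envelopes are empty.

The machine stores a label and opens that envelope. In the briefing it plays a best response to outcome 1, and reads its new label and recommendation. In the test it plays the recommendation, and reads its next label and the key from the table. In the bonus rounds it plays a best response to $\omega_\kappa$. Started at $Z$, it always has the hidden label. Its expected test loss is

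$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ell(i,\nu_i)-\eta\varepsilon\gamma. \tag{7}$$

We may take the forecaster to be deterministic. At the end of each cycle we also tell him its type, the recommendations, and the bonus outcomes. Let $\pi^*$ be his largest posterior probability of a value of $Z$ at the start of a cycle.

Suppose he reads $(W,i)$ in the briefing. Then $i$ is uniform and independent of the type. Even given the type and all recommendations, $Z=W$ with some probability $p\le\pi^*$, and otherwise $Z$ is uniform on the other labels. In a special cycle, (6) gives

$$\sum_{z\ne W}\mu_{i_z}=-\mu_i. \tag{8}$$

In the test he plays some action $j$, opens some envelope $q$, and observes a cell $V$.

*The posterior stays spread out.* The opened table is uniform and independent of $(Z,Y)$ and the recommendations. So, given all his information at the end of the cycle, the law of the test pair $(Z,Y)$ is its prior law reweighted by $\mathbb 1_V(y)\Lambda(y)$. Here $\Lambda(y)$ is the likelihood of the bonus outcomes under the key in entry $h(i_q,y)$. Given $(Z,Y)$ with $Z\ne q$, the next label is uniform on $J-1$ values.

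Take $\varepsilon$ small enough that $u/2\le u+\varepsilon\mu_{i'}\le 2u$ for all $i'\in\mathcal I$. The ratios of values of $\Lambda$ are bounded, because $\omega_\pm$ have full support. Hence there is $c_0\in(0,1)$, independent of $\varepsilon$ and $J$, such that each $y\in V$ has posterior probability at least $c_0$ given $Z$.

Any two of the laws $u+\varepsilon\mu_{i'}$ have ratio at most $1+C\varepsilon$, so the posterior probability of $\{Z=q\}$ is at most $1+C\varepsilon$ times its prior probability. Decrease $\varepsilon$ until $C\varepsilon\le c_0/2$, and put $p_0=3/(c_0(J-1))$. The next value of $\pi^*$ is bounded as follows.

(i) If $q\ne W$, it is at most $(2+C\varepsilon)/(J-1)\le p_0$.

(ii) If $q=W$ and $V$ is not safe for $i$, no entry of the table has conditional probability above $1-c_0$ of being the true one. The next value is thus at most

$$(1+c_0/2)(1-c_0)\pi^*+\frac1{J-1}\le(1-c_0/6)\max\{\pi^*,p_0\}.$$

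(iii) If $q=W$ and $V$ is safe for $i$, then $\Lambda$ is constant on $V$ and $\tau(W)$ is known. In an ordinary cycle $V$ says nothing about $Z$. In a special cycle, (6) and (8) show that $V$ has likelihood at most $u(V)$ under $Z=W$ and at least $u(V)$ under $Z\ne W$. So $\tau(W)$ gets probability at most $p$, and every other label gets at most $1/(J-1)$.

By induction, $\pi^*\le p_0$ in all cycles.

*The regret.* In the briefing and bonus rounds the machine plays optimally. Given the forecaster's information before the test, (8) shows that $Y$ has law

$$\nu_i+\eta\varepsilon\Big(p-\frac{1-p}{J-1}\Big)\mu_i .$$

If $j\succeq i$, his expected test loss is therefore at least $\ell(i,\nu_i)-\eta\varepsilon\max\{\pi^*,p_0\}\|\mu_i\|_1$.

If $j\not\succeq i$, some cell of $j$ contains outcomes $y,y'$ with $h(i,y)\ne h(i,y')$. With probability $(1-\eta)/4$, the cycle is ordinary and these two entries of the opened table carry the keys $+$ and $-$. The outcomes $y$ and $y'$ then give the same observations but opposite keys. Since $(1-\eta)\nu'_i\ge\eta/M$, Lemma A.3 shows that his expected regret in the bonus rounds is at least $\eta A/(4M)=1\ge\ell(i,\nu_i)$.

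Comparing both cases with (7), the conditional expected regret of the cycle is at least

$$\eta\varepsilon\Big(\gamma-\max\{\pi^*,p_0\}\max_i\|\mu_i\|_1\Big). \tag{9}$$

Choose $J$ so that $p_0\max_i\|\mu_i\|_1\le\gamma/4$. This proves (a).

For (b), linear algebra gives (6) with the middle condition replaced by $\mu_i\perp\mathcal F_i$. Use the same construction. Cases (i) and (ii) and the bound (9) are unchanged, and so is (iii) when $j\succeq i$.

Call a cycle *risky* if $q=W$ and $j\not\succeq i$. A risky cycle with a safe cell multiplies $\max\{\pi^*,p_0\}$ by at most $1+C\varepsilon$. Each risky cycle falls into case (ii) with conditional probability at least $\eta/M$. With probability at least $1-1/n$, therefore, any $r=\lceil2(M/\eta)\ln n\rceil$ successive risky cycles up to round $n$ include one in case (ii).

Take $\varepsilon$ of order $1/r$ with $(1+C\varepsilon)^r\le1+c_0/6$. On this event, each occurrence of (ii) brings $\pi^*$ back to at most $p_0$, so $\pi^*\le2p_0$ throughout. By (9), the expected regret is $\Omega(\varepsilon n)$. Neither the extension nor the machine depends on $\varepsilon$. □

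Theorems 3.1 and 4.1 and Corollary 3.1 give a gap theorem for finite-state comparators.

**Corollary 4.1.** *For a game with no dominant action, the following are equivalent.*

1. *The game is safely observable.*
2. *Every extension is learnable.*
3. *In every extension, expected average regret $O(\ln K/\ln n)$ is attainable against each machine with $K\ge2$ states.*

*If these hold and the game is not freely observable, the order $1/\ln n$ is exact for some extension and some fixed machine.*

## 5. A lower bound on the regret

We now show that Theorem 3.1 is tight in $K$ and $n$ jointly, with no side feedback. The outcomes are triples $(v,s,e)\in\{-1,1\}\times\{1,\dots,5\}\times\{1,2\}$, and there are four actions.

- A *guess* $i\in\{-1,1\}$ costs $\mathbb 1_{i\ne v}$ and shows $s$.
- A *query* $k\in\{1,2\}$ costs 1. It shows the whole outcome if $e=k$, and a blank otherwise.

By Example 2.2, this game is safely observable.

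**Theorem 5.1.** *There are absolute constants $c_1>0$ and $K_0$ with the following property. Whenever $K_0\le K\le n$, this game has a machine with at most $K$ states such that every forecaster suffers, on some outcome sequence,*

$$\mathbb ER_n\ge c_1\,n\,\frac{\ln K}{\ln n}.$$

**Proof.** By Bertrand's postulate we may assume $K=p+1$ for an odd prime $p$. Let $Q$ be the projective line over $\mathbb F_p$, on which $SL_2(\mathbb F_p)$ acts doubly transitively. Let $\sigma_1,\dots,\sigma_5$ be the identity and the matrices $\begin{pmatrix}1&\pm1\\0&1\end{pmatrix}$, $\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}$.

We use the following consequence of Selberg's theorem [7, Theorem 4.4.2]. There is $\rho<1$, independent of $p$, such that in every orthogonal representation of $SL_2(\mathbb F_p)$ the operator $P=\frac15\sum_s\sigma_s$ has norm at most $\rho$ on the orthogonal complement of the invariant vectors.

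Fix $a:Q\to\{-1,1\}$ with mean zero. In state $q$ the machine guesses $a(q)$ and moves to $\sigma_sq$. Let $Z_t$ be its state from a uniform start. The opponent draws $s_t$ and $e_t$ uniformly and independently, and sets $v_t=a(Z_t)$ with probability $(1+\varepsilon)/2$. Here $\varepsilon=c_2\ln K/\ln n\le c_2$, for a small absolute constant $c_2\le1/32$.

Take a deterministic forecaster. Let $1+u_t$ be his posterior density of $Z_t$ with respect to the uniform distribution, which also defines inner products and norms. Put $\beta_t=\langle u_t,a\rangle$. His conditional expected loss is at least $(1-\varepsilon|\beta_t|)/2$, and the machine's is $(1-\varepsilon)/2$. It suffices to show that $\sum_t\mathbb E\beta_t^2\le n/4$, for then $\mathbb ER_n\ge\varepsilon n/4$.

*The size of the posterior.* A guess replaces $u$ by $\sigma_su$, and a blank query replaces it by $Pu$. Any other query replaces it by a permutation of

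$$\frac{u+\varepsilon v(a+ua-\beta)}{1+\varepsilon v\beta},$$

whose norm is at most $(1+4\varepsilon)\|u\|+2\varepsilon$. After $k$ queries we thus have $\|u\|\le Y_k$, where $Y_0=0$ and independent fair coins decide whether $Y_k=\rho Y_{k-1}$ or $Y_k=(1+4\varepsilon)Y_{k-1}+2\varepsilon$. We continue this sequence with fresh coins after the last query. For $r\ge1$,

$$(\mathbb EY_k^r)^{1/r}\le\Big(\frac{\rho^r+(1+4\varepsilon)^r}2\Big)^{1/r}(\mathbb EY_{k-1}^r)^{1/r}+2\varepsilon .$$

For $r=2$ and small $c_2$, the factor is bounded away from 1, so $\mathbb EY_k^2\le C\varepsilon^2$. For $r=1/(8\varepsilon)$, it is at most $0.9^{8\varepsilon}\le1-\varepsilon/2$, so $\mathbb EY_k^r\le4^r$. Consequently

$$\mathbb E\max_{k\le n}Y_k^2\le16\,n^{16\varepsilon}\le16\sqrt K .$$

*Its direction.* By double transitivity, the functions of mean zero form an absolutely irreducible representation of dimension $K-1$. Let $w$ be the component of $a\otimes a$ orthogonal to the invariant tensors. Schur's lemma gives

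$$\langle u\otimes u,w\rangle=\langle u,a\rangle^2-\frac{\|u\|^2}{K-1}.$$

Put $F(u)=\sum_{j\ge0}\langle u\otimes u,P^jw\rangle$, so that $|F(u)|\le\|u\|^2/(1-\rho)$. Since $P$ is self-adjoint, a round with a guess satisfies

$$\beta_t^2=\frac{\|u_t\|^2}{K-1}+\mathbb E\big[F(u_t)-F(u_{t+1})\mid\text{past observations}\big].$$

In a round with a query, $\beta_t^2\le F(u_t)-F(u_{t+1})+C(\|u_t\|^2+\|u_{t+1}\|^2)$. Summing over all rounds,

$$\sum_{t=1}^n\mathbb E\beta_t^2\le\frac{16n\sqrt K}{K-1}+C'\sum_{k\le n}\mathbb EY_k^2\le\frac n4$$

for $K_0$ large and $c_2$ small. □

## 6. Games without side feedback

When safe observability already fails for two actions that can be optimal together, no extension is needed.

**Theorem 6.1.** *Suppose that actions $a$ and $b$ both minimize $\ell(\cdot,\nu)$ for some $\nu$ with full support, and that no $g$ satisfies both $g-\ell_a\in\mathcal C_a$ and $g-\ell_b\in\mathcal C_b$. Then the game is hopeless.*

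**Proof.** As in (6), there are measures $\mu_a=-\mu_b$ of mass zero, each nonpositive on the cells safe for its action, with $\gamma:=\ell(b,\mu_a)-\ell(a,\mu_a)>0$. Let $p>M$ be a large prime. The machine stores a label $(i,x)\in\{a,b\}\times\mathbb Z_p$, initially uniform.

Each cycle begins with a test round. The machine plays $i$, the outcome $Y$ has law $\nu+\varepsilon\mu_i$, and $x$ becomes $x+h(i,Y)$. Then come $B$ rounds with independent outcomes of law $\nu$, which we reveal to the forecaster. The machine plays $a$ in these rounds, and applies to its label a permutation determined by the $B$ signals.

If $a$ or $b$ has at least two cells, assume that $a$ does. For large $B$ we can then make the permutation uniform up to total variation $1/p$. If neither has two cells, $\mu_a$ vanishes on all cells, the forecaster's posterior stays uniform, and we take $B=0$.

We control his posterior $\pi$ on labels by a concave curve, a device due to Lovász and Simonovits [6]. We claim that, for small $\varepsilon$ and all sets $S$,

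$$\pi(S)\le\varphi(|S|),\qquad \varphi(k)=1-(1-k/p)_+^2. \tag{10}$$

This holds initially and is preserved by known permutations. Consider a test round with observed cell $V$, and a set $S$ of size $k$ with $0<k<p$. Let $S_y$ be the set of labels that outcome $y$ sends into $S$.

Suppose first that $S_y\ne S_{y'}$ for some $y,y'\in V$. By concavity,

$$\pi(S_y)+\pi(S_{y'})=\pi(S_y\cup S_{y'})+\pi(S_y\cap S_{y'})\le2\varphi(k)-2/p^2 .$$

The new probability of $S$ is at most

$$(1+C\varepsilon)\sum_{y\in V}\nu(y\mid V)\,\pi(S_y)\le(1+C\varepsilon)\Big(\varphi(k)-\frac{\min_y\nu(y)}{p^2}\Big),$$

which is at most $\varphi(k)$ when $\varepsilon$ is small in terms of $p$.

Suppose next that all $S_y$, $y\in V$, coincide. A nonempty proper subset of $\mathbb Z_p$ has $p$ distinct translates, so $V$ is safe for every action $i$ occurring in $S$. Then $\mu_i(V)\le0\le-\mu_i(V)$, and the labels in $S_y$ give $V$ the smallest likelihood. The new probability of $S$ is at most $\pi(S_y)$. This proves (10).

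In particular, every label has posterior probability at most $2/p$. Let $\beta$ be the posterior probability of $i=a$ minus that of $i=b$, just before a test. Under a uniform permutation, the signs assigned to distinct labels are negatively correlated. Hence $\mathbb E\beta^2\le2/p+1/p$.

The forecaster's expected test loss is therefore at least $\ell(a,\nu)-\varepsilon\|\mu_a\|_1\sqrt{3/p}$. The label is unconditionally uniform, so the machine's expected test loss is $\ell(a,\nu)-\varepsilon\gamma/2$. In the other rounds the machine plays optimally. Taking $p$ large and then $\varepsilon$ small gives linear regret. □

**Example 6.1 (Dynamic pricing).** For the loss (1),

$$\ell(i+1,\nu)-\ell(i,\nu)=c\,\nu(i)-\nu(\{y>i\})/N .$$

Setting these differences to zero, backward from $i=N-1$, gives a distribution with full support under which all prices are optimal. For $N\ge4$, inequality (3) fails with $(a,j,b)=(2,3,4)$. Hence the game is hopeless. More generally, for any posted-price loss under which all prices tie at some distribution with full support, (3) is necessary and sufficient for learnability.

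**Remark 6.1.** Corollary 4.1 characterizes the learnability of a game together with all its extensions. If safe observability fails and Theorem 6.1 does not apply, we do not decide whether the unextended game is learnable. Nor do we determine the rates of individual freely observable games.

## Appendix A. Basic lemmas

**Lemma A.1.** *For every action $i$, some mixture of essential actions $j\succeq i$ has loss vector at most $\ell_i$.*

**Proof.** Among mixtures $x$ of actions $j\succeq i$ with $\ell_x\le\ell_i$, minimize $\sum_y\ell_x(y)$. By linear programming duality, there is $\theta\ge0$ such that the minimizer also minimizes $\sum_y(1+\theta_y)\ell_x(y)$ over all mixtures of these actions. Since $\succeq$ is transitive, every action in its support is essential. □

**Lemma A.2.** *In Lemma 3.1, $\sum_{j\ge1}\langle\xi_j^2\rangle$ is bounded by an absolute constant.*

**Proof.** The sequence $\xi_j$ is the difference of two moving averages of $b$, of lengths $3^{j-1}$ and $3^j$, inside a window of length $2\cdot3^j$. Its Fourier multiplier vanishes at frequency zero. For $0<|\theta|\le\pi$ it has modulus at most $\min\{2\cdot3^j|\theta|,\ 4\pi/(3^j|\theta|)\}$. The squares of these bounds have a sum over $j$ that is bounded uniformly in $\theta$. Now apply Parseval's identity and $0\le b\le1$. □

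**Lemma A.3.** *Suppose there is no dominant action, and let $A>0$. There are an integer $B$ and distributions $\omega_+,\omega_-$ with full support such that every strategy has $r_++r_-\ge A$. Here $r_\pm\ge0$ is its expected loss on $B$ independent outcomes of law $\omega_\pm$, minus $B\min_i\ell(i,\omega_\pm)$.*

**Proof.** The function $\nu\mapsto\min_i\ell(i,\nu)$ is concave and piecewise linear. It is not linear, since otherwise an action optimal on an open set would be dominant. It therefore has a kink at an interior point $\omega$ in some direction $\xi$.

Put $\omega_\pm=\omega\pm\theta\xi$. There is $c'>0$ such that, for small $\theta$, the one-round regrets of any action under $\omega_+$ and $\omega_-$ sum to at least $c'\theta$. Take $B=\lceil\theta^{-3/2}\rceil$. The two product laws have Kullback–Leibler divergence $O(\sqrt\theta)$, so for small $\theta$ their total variation distance is at most $1/2$. Thus $r_++r_-\ge c'\theta B/2$, which tends to infinity as $\theta\to0$. □
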